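# Social Learning That Only a Better-Informed Adversary Can Reverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In log-linear social learning, one adversary with a barely informative signal can reverse the network's conclusion in both states of nature by using fake likelihood functions. We ask whether this is a defect of the log-linear rule or the price of keeping observation models private. We construct a rule that uses only the likelihood ratios revealed by beliefs. Ties aside, it can be reversed exactly when the adversaries are better informed than the normal agents, with information measured by the centrality-weighted Bhattacharyya angle. In that case, swapping the two hypothesis labels already succeeds. We then determine all measures of information that admit such a rule. They are the functions of the Bhattacharyya coefficient that satisfy two explicit conditions. Total variation is excluded, and KL divergence is excluded even with an arbitrarily large safety margin.

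## 1. Introduction and related work

In non-Bayesian social learning [3, 4], networked agents identify an unknown state by exchanging beliefs, while their data and observation models stay private. Ntemos, Bordignon, Vlaski and Sayed [1, 2] showed how this privacy can be exploited. In an *inferential attack*, an adversary who does not know the state runs the protocol with fake likelihood functions. If the fake probabilities may be small enough, a single informative adversary drives the log-linear rule to the wrong hypothesis whichever hypothesis is true. We call this *reversing* the network. The adversary may be arbitrarily peripheral and arbitrarily poorly informed.

Existing defenses take other forms. Byzantine-resilient rules [5, 6] tolerate arbitrary messages, but they bound the number of adversaries and need redundancy in the graph. Other methods identify agents whose evidence points to a different state [7], or adapt the combination weights to the state that each agent appears to observe [8]. In Byzantine detection with a common model known to a fusion center, exchanging the hypotheses is a classical attack, and half of the sensors suffice to blind the center [9]. To our knowledge, no earlier rule for private models ties the possibility of reversal exactly to the information that the adversaries really have.

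This work addresses three questions. First, does clipping or otherwise reshaping the likelihood ratios stop the attack? Second, is there a rule that can be reversed only by adversaries who know more than the normal agents? Third, for which meanings of "know more" does such a rule exist?

The first answer is negative. For the second, we give an explicit distributed rule and its exact threshold. For the third, we give a complete characterization, whose converse covers even centralized rules with unlimited memory.

Several ingredients are borrowed. The statistic $\tanh(x/4)$ is that of Baraud and Birgé's robust tests [10]. The dual formula for the Hellinger distance to a moment constraint is known from minimum-distance estimation [11]. Using data processing to make honest reports extremal is familiar from peer prediction [12]. Our contribution is the exact threshold that these tools yield here, together with the converse.

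## 2. System Model

The agents form a finite set $\mathcal N=\mathcal N^n\cup\mathcal N^m$ of normal and malicious agents, whose types are unknown. The state is $\theta^\star\in\{\theta_1,\theta_2\}$. A *model* is a pair $E=(p,q)$ of strictly positive probability mass functions (PMFs) on a finite alphabet. It is *informative* if $p\ne q$. We write $\bar E=(q,p)$.

**Assumption 1 (Observations).** Agent $k$ has a private model $(p_k,q_k)=(L_k(\cdot|\theta_1),L_k(\cdot|\theta_2))$. Its observations $\boldsymbol\zeta_{k,i}$ are i.i.d. over time with law $L_k(\cdot|\theta^\star)$. Initial beliefs are positive. ∎

**Assumption 2 (Network).** The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive. Hence $(A^{\mathsf T})^i\to\mathbb 1u^{\mathsf T}$ geometrically, where $u_k>0$ is the centrality of agent $k$. ∎

**Assumption 3 (Inferential attacks).** Each adversary follows the protocol, but uses a fixed fake model $(\hat p_k,\hat q_k)$ on its alphabet. The fake models may depend on everything except $\theta^\star$. For normal agents, $(\hat p_k,\hat q_k)=(p_k,q_k)$. ∎

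This is the threat model of [1], with the floor $\epsilon$ on fake probabilities allowed to be arbitrarily small. The *swap attack* is $(\hat p_k,\hat q_k)=(q_k,p_k)$ for all $k\in\mathcal N^m$.

The local Bayes step changes the log-odds of agent $k$ by its *report*
$$\boldsymbol x_{k,i}=\log\frac{\hat p_k(\boldsymbol\zeta_{k,i})}{\hat q_k(\boldsymbol\zeta_{k,i})}.$$
Beliefs disclose nothing else about the agent's data or model. For a model $E=(p,q)$, let $Q_E^+$ and $Q_E^-$ be the laws of $\log(p/q)$ under $p$ and under $q$. These are the report laws of a normal agent in states $\theta_1$ and $\theta_2$. An adversary with true model $E$ who swaps has report laws $Q_{\bar E}^-$ and $Q_{\bar E}^+$.

For finitely supported laws, the Bhattacharyya coefficient and angle are
$$b(P,P')=\sum\sqrt{PP'},\qquad d(P,P')=\arccos b(P,P')\in[0,\pi/2].$$
Thus $d$ is the spherical distance between $\sqrt P$ and $\sqrt{P'}$, or half the Fisher–Rao distance. By Cauchy–Schwarz, $d$ cannot increase when a function is applied to the observation (data processing). Using the *true* models, set
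$$D_n=\sum_{k\in\mathcal N^n}u_k\,d(p_k,q_k),\qquad D_m=\sum_{k\in\mathcal N^m}u_k\,d(p_k,q_k).$$

## 3. Social Learning with Adversaries

Let $\boldsymbol\lambda_{k,i}=\log\big(\boldsymbol\mu_{k,i}(\theta_1)/\boldsymbol\mu_{k,i}(\theta_2)\big)$ be the log-odds of agent $k$'s belief. Consider recursions
$$\boldsymbol\lambda_{k,i}=\sum_\ell a_{\ell k}\,(\boldsymbol\lambda_{\ell,i-1}+\boldsymbol s_{\ell,i}).\tag{1}$$
The log-linear rule is $\boldsymbol s_{\ell,i}=\boldsymbol x_{\ell,i}$. For bounded increments, unrolling (1) and using Assumption 2 gives
$$\boldsymbol\lambda_{k,i}=\sum_{j=1}^i\sum_\ell u_\ell\,\boldsymbol s_{\ell,j}+O(1).\tag{2}$$

The attack of [1] uses extreme reports, so a natural first defense is to clip them. This does not work. All proofs are in the appendices.

**Proposition 1 (Reshaping the reports fails).** *Let $\boldsymbol s_{\ell,i}=g(\boldsymbol x_{\ell,i})$, where $g$ is odd and $\mathbb E_{Q_E^+}g>0>\mathbb E_{Q_E^-}g$ for every informative model $E$. Fix any network and any agent $\ell$. If all agents observe the state through the same sufficiently weak but informative binary symmetric channel, then $\ell$ alone can reverse the network.* ∎

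### 3.1. A rule with an exact threshold

Instead of scoring single reports, we score their distribution. Let $t(x)=\tanh(x/4)$. For a finitely supported law $Q$ on $\mathbb R$, define
$$F(Q)=\operatorname{sign}(\mathbb E_Qt)\cdot\arccos\sqrt{\min_{|\tau|\le1}\ \mathbb E_Q\frac1{1+\tau t(x)}}.\tag{3}$$
The *angle rule* is (1) with $\boldsymbol s_{\ell,i}=F(\boldsymbol Q_{\ell,i})$, where $\boldsymbol Q_{\ell,i}$ is the empirical law of $\boldsymbol x_{\ell,1},\dots,\boldsymbol x_{\ell,i}$.

To run it, each agent sends its belief from before and after the Bayes step. Its neighbors recover the report, update a histogram, and solve the scalar convex problem in (3). They need no knowledge of models, centralities, or the number of adversaries.

**Lemma 1 (Properties of the score).** *For all finitely supported laws $Q,Q'$ and all models $E$,*
$$|F(Q)|\le\frac\pi4,\qquad |F(Q)-F(Q')|\le d(Q,Q'),\qquad F(Q_E^\pm)=\pm\frac{d(E)}2.$$ ∎

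**Theorem 1 (Reversal under the angle rule).** *Under Assumptions 1–3, the following hold.*

1. *If $D_n>D_m$, then under every attack there is a state in which all beliefs converge almost surely (a.s.) to the truth. Under the swap attack this happens in both states.*
2. *If $D_m>D_n$, then under the swap attack all beliefs converge a.s. to the wrong hypothesis in both states.*
3. *If $D_n>\frac\pi2\sum_{k\in\mathcal N^m}u_k$, then all beliefs converge a.s. to the truth in both states. This remains true if the adversaries know the state and choose their reports arbitrarily.* ∎

To reverse the network, the adversaries must make their total score differ between the two states by more than the normal agents' total does. By Lemma 1, an agent can move its score by at most the angle of its true model, and honest reporting already moves it that far. Exaggeration therefore cannot improve on the swap, and the threshold does not depend on $\epsilon$.

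### 3.2. Which thresholds are possible

The analysis in [1] measures information by KL divergence, so one may suspect that the angle is an artifact of (3). To settle this, we allow general rules and general measures of information.

A *rule* assigns to each combination matrix and each *profile* $(Q_k)_{k\in\mathcal N}$ of report laws a verdict: $\theta_1$, $\theta_2$, or none. No additivity, symmetry or continuity is required. When observations are independent across agents, every algorithm that processes the report streams induces a rule: its verdict is the hypothesis, if any, to which the algorithm converges a.s.

An *information index* assigns a number $I(p,q)\in[0,\infty)$ to every model. We require that $I(p,q)=I(q,p)$, that $I(p,q)=0$ exactly when $p=q$, and that $I$ be lower semicontinuous on each alphabet.

**Definition 1 (Enforceability).** A rule *enforces $I$ with margin $\kappa\ge1$* if, in every network with
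$$\sum_{k\in\mathcal N^n}u_kI(p_k,q_k)>\kappa\sum_{k\in\mathcal N^m}u_kI(p_k,q_k),$$

- (a) its verdict is correct in both states under the swap attack, and
- (b) its verdict is correct in at least one state under every attack.

The index $I$ is *enforceable* if some rule enforces it with margin $1$. ∎

Condition (a) includes learning without adversaries. For $\kappa=1$, it also implies that adversaries holding the strict majority of information reverse the network by swapping (Lemma 2 below). The threshold is therefore exact.

Condition (b) cannot be strengthened to both states. An adversary with true model $(q,q)$ has index zero, yet with the fake model $E=(p,q)$ it always has report law $Q_E^-$. If it is central enough, Lemma 2 makes the verdict $\theta_2$ in both states. Betting on one state requires no information, whereas reversal does.

**Theorem 2 (All enforceable indices).** *An information index is enforceable if and only if $I(p,q)=\varphi(d(p,q))$ for a function $\varphi$ on $[0,\pi/2)$ such that*

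- *(C1) $\varphi(s+s')\le\varphi(s)+\varphi(s')$ whenever $s+s'<\pi/2$;*
- *(C2) $\beta\mapsto\varphi(\arccos e^{-\beta})$ is concave on $[0,\infty)$.* ∎

Thus two agents with the same Bhattacharyya coefficient must receive the same weight, however different their models are. The angle, the Hellinger distance $\sqrt{1-b}$ and the head count $\mathbb 1\{p\neq q\}$ are enforceable. Total variation is not, because it is not a function of $b$.

The angle is the extreme member of this family. By (C1), an agent with angle $ns$ never outweighs $n$ equally central agents with angle $s$. Since (C2) makes $\varphi$ nondecreasing, equality for all $n$ and $s$ forces $\varphi$ to be linear. In this sense the angle rule gives well-informed agents the largest possible advantage over poorly informed ones.

It is privacy that singles out the Bhattacharyya coefficient. If agents disclosed their raw data and their (possibly fake) models, any metric $\rho$ could be enforced by the score $\frac12[\rho(P,\hat q)-\rho(P,\hat p)]$, where $P$ is the law of the data.

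For KL divergence, even an approximate guarantee is impossible.

**Theorem 3 (No margin suffices for KL divergence).** *No rule enforces $J(p,q)=D_{KL}(p\|q)+D_{KL}(q\|p)$ with any finite margin.* ∎

Here $\sum_{k\in\mathcal N^n}u_kJ(p_k,q_k)$ is the sum $S_1+S_2$ of the network divergences of [1]. The reason for the failure is that a report law can be moved from $Q_E^-$ to $Q_E^+$ in $r$ small steps, and the total KL cost of those steps is $O(1/r)$.

## 4. Numerical Example

Consider the star network simulated in [1]. It has 15 agents with uniform combination weights, and the hub and three leaves are malicious. Every agent has a binary symmetric channel with accuracy $p$. Centralities are proportional to neighborhood sizes, so the adversaries have total centrality $21/43$ and the normal agents $22/43$.

The attack used in [1], with $\epsilon=10^{-3}$, reports $\pm\log999$ with the signs reversed. Under the log-linear rule, the drift of the log-odds toward the truth is
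$$\frac{2p-1}{43}\Big(22\log\frac p{1-p}-21\log999\Big).$$
For a law on $\{\pm x\}$, the objective in (3) depends on $\tau$ and $x$ only through $\tau t(x)$. Its unconstrained minimum is already reached at the honest value of $|x|$ (Appendix B). The attack therefore scores exactly like a swap, and the angle rule has drift $d/86$ toward the truth, where $d=\arccos\big(2\sqrt{p(1-p)}\big)$.

| $p$ | Log-linear rule | Angle rule |
|---|---|---|
| 0.80 | $-1.60$ | $+0.0075$ |
| 0.95 | $-1.68$ | $+0.0130$ |

These values come from the formulas above and hold in both states. The attack reverses the log-linear rule, while the angle rule learns the truth. By Theorem 1, no other fake likelihoods reverse the angle rule on this network.

## 5. Conclusions

Reversal by a weak adversary is a property of the log-linear rule and can be removed without disclosing data or models. The angle rule makes the threshold a majority of information, and any rule with such a threshold, in the sense of Definition 1, must measure information through the Bhattacharyya coefficient. As in [1], the results are asymptotic and concern two hypotheses and adversaries who follow the combination step. Finite-time performance and the characterization for more hypotheses remain open.

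## Appendix A. Proof of Proposition 1

The symmetric channel with log-likelihood ratios $\pm a$ shows that $g(a)>0$ for $a>0$. Next take $q\propto(1-e^{-1},\,e^a-1)$ and $p=(e^aq(1),\,e^{-1}q(2))$, which is also a PMF. The condition $\mathbb E_{Q_E^-}g<0$ reads
$$(1-e^{-1})\,g(a)<(e^a-1)\,g(1).$$
Hence $g(a)\to0$ as $a\downarrow0$.

Give every agent accuracy $\frac12+\delta$, so that honest reports are $\pm a_\delta$ with $a_\delta\to0$ as $\delta\to0$. Let $\ell$ use the fake symmetric channel that reports $\mp1$ instead. In either state, the mean increment in (2) toward the truth is $2\delta[(1-u_\ell)g(a_\delta)-u_\ell g(1)]$. This is negative for small $\delta$, and the strong law of large numbers concludes the proof. ∎

## Appendix B. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $G(\tau)=\mathbb E_Q(1+\tau t)^{-1}$ and $c=\min_{|\tau|\le1}G(\tau)$. The function $G$ is convex, with $G(0)=1$, $G'(0)=-\mathbb E_Qt$ and $G\ge\frac12$. Hence $|F|\le\pi/4$.

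*The score is a signed distance.* Set $t(\pm\infty)=\pm1$. Let $\mathcal B$ be the set of finitely supported laws $R$ on $[-\infty,\infty]$ with $\mathbb E_Rt=0$. We claim that
$$|F(Q)|=\min_{R\in\mathcal B}d(Q,R).\tag{4}$$
For $R\in\mathcal B$ and $|\tau|\le1$, Cauchy–Schwarz gives $b(Q,R)^2\le G(\tau)\,\mathbb E_R(1+\tau t)=G(\tau)$. So $b(Q,R)\le\sqrt c$.

If $\mathbb E_Qt=0$, then $c=1$ and $R=Q$ attains this bound. By symmetry, it remains to treat $\mathbb E_Qt>0$. The minimizer $\tau$ then lies in $(0,1]$, and $G'(\tau)\le0$, with equality unless $\tau=1$. Define
$$R_0=\frac{Q}{c\,(1+\tau t)^2},\qquad \omega=\sum R_0\,t=-\frac{G'(\tau)}c\ge0.$$
We have $\tau\omega=\omega$ and $\sum R_0(1+\tau t)=1$, so $R_0$ has mass $1-\omega$. Therefore $R=R_0+\omega\delta_{-\infty}$ lies in $\mathcal B$, and $b(Q,R)=G(\tau)/\sqrt c=\sqrt c$. This proves (4).

*Lipschitz bound.* If $\mathbb E_Qt\cdot\mathbb E_{Q'}t\ge0$, the bound follows from (4) and the triangle inequality. Otherwise, by continuity, the great-circle arc from $\sqrt Q$ to $\sqrt{Q'}$ contains a point $\sqrt R$ with $R\in\mathcal B$. Then
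$$|F(Q)|+|F(Q')|\le d(Q,R)+d(R,Q')=d(Q,Q').$$

*Honest laws.* The case $p=q$ is trivial. Let $p\ne q$ and $Q=Q_E^+$. Since $t=(\sqrt p-\sqrt q)/(\sqrt p+\sqrt q)$,
$$G(1)=\frac{1+b(E)}2=\cos^2\frac{d(E)}2,\qquad G'(1)=-\frac14\sum(p-q)=0.$$
As $G$ is strictly convex, $\tau=1$ is its minimizer and $G'(0)<0$. Hence $F(Q_E^+)=d(E)/2$. Finally, $Q_E^-$ is the image of $Q_{\bar E}^+$ under $x\mapsto-x$, and this map changes the sign of $F$. ∎

**Proof of Theorem 1.** Let $Q_k^j$ be the report law of agent $k$ in state $\theta_j$, and let $\Phi_j=\sum_ku_kF(Q_k^j)$. The empirical laws converge a.s. Lemma 1 and (2) therefore give $\boldsymbol\lambda_{k,i}/i\to\Phi_j$ a.s. in state $\theta_j$.

A normal agent has $F(Q_k^1)-F(Q_k^2)=d(p_k,q_k)$. For an adversary, Lemma 1 and data processing give
$$F(Q_k^1)-F(Q_k^2)\ge-d(Q_k^1,Q_k^2)\ge-d(p_k,q_k).$$
Thus $\Phi_1-\Phi_2\ge D_n-D_m$. If $D_n>D_m$, then $\Phi_1>0$ or $\Phi_2<0$. Under the swap attack, $\Phi_1=-\Phi_2=(D_n-D_m)/2$. This proves parts 1 and 2.

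For arbitrary adversarial reports, (2) and $|F|\le\pi/4$ show that the asymptotic drift toward the truth is at least $D_n/2-\frac\pi4\sum_{k\in\mathcal N^m}u_k$. This proves part 3. ∎

## Appendix C. Two necessary inequalities and the proof of Theorem 3

Fix a rule that enforces $I$ with margin $\kappa$. Every positive probability vector $u$ is the centrality vector of $A=u\mathbb 1^{\mathsf T}$. We may therefore choose centralities freely, and we give them up to normalization.

**Lemma 2 (Honest-looking profiles).** *Suppose each agent $k$ has report law $Q_{E_k}^+$ or $Q_{E_k}^-$ for some model $E_k$. Let $W^+$ and $W^-$ be the sums of $u_kI(E_k)$ over the two groups. The verdict is $\theta_1$ if $W^+>\kappa W^-$, and $\theta_2$ if $W^->\kappa W^+$.*

*Proof.* The profile arises in state $\theta_1$ when the first group is normal and the second group has true models $\bar E_k$ and swaps. Apply (a) and the symmetry of $I$. The other case is analogous. ∎

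**Lemma 3 (Chain inequality).** *For positive PMFs $p_0,\dots,p_r$ on one alphabet,*
$$I(p_0,p_r)\le\kappa^2\sum_{j=1}^rI(p_{j-1},p_j).$$

*Proof.* Suppose not, and put $E=(p_r,p_0)$. Choose $w_j>\kappa I(p_{j-1},p_j)/I(E)$ with $\kappa\sum_jw_j<1$. Take agents $0,1,\dots,r$ with centralities $(1,w_1,\dots,w_r)$. Define the profile $\Pi_j$ as follows:

- agent $0$ has the law of $\log(p_r/p_0)$ under $p_j$;
- agents $1,\dots,j$ have law $Q_E^-$;
- agents $j+1,\dots,r$ have law $Q_E^+$.

Agent $0$ has law $Q_E^-$ in $\Pi_0$ and $Q_E^+$ in $\Pi_r$. By Lemma 2, the verdict is $\theta_2$ at $\Pi_0$ and $\theta_1$ at $\Pi_r$.

Fix $j\ge1$. Let agent $j$ be normal with model $E$, and let all others be adversaries with fake model $E$. Give agent $0$ the true model $(p_{j-1},p_j)$. Give agents $1,\dots,j-1$ the true model $(p_0,p_0)$, and agents $j+1,\dots,r$ the true model $(p_r,p_r)$.

The resulting profile is $\Pi_{j-1}$ in state $\theta_1$ and $\Pi_j$ in state $\theta_2$. Since $w_jI(E)>\kappa I(p_{j-1},p_j)$, condition (b) applies. So if the verdict at $\Pi_{j-1}$ is $\theta_2$, the verdict at $\Pi_j$ is also $\theta_2$. By induction the verdict at $\Pi_r$ is $\theta_2$, a contradiction. ∎

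**Proof of Theorem 3.** Take $p\ne q$ and $p_j=p+\frac jr(q-p)$. These PMFs are bounded away from zero, so $J(p_{j-1},p_j)=O(r^{-2})$ uniformly in $j$. Lemma 3 gives $J(p,q)=O(\kappa^2/r)$, which is false for large $r$. ∎

**Lemma 4 (Mimicry inequality).** *Let $\kappa=1$, let $(p,q)$ be a model, and let $h$ be a function on its alphabet with $\sum qe^h=\sum pe^{-h}=1$. Then*
$$2I(p,q)\ge I(p,qe^h)+I(pe^{-h},q).\tag{5}$$

*Proof.* The models $E_1=(qe^h,p)$ and $E_2=(q,pe^{-h})$ have the same likelihood ratio function. Take two adversaries of centrality $1$:

| True model | Fake model | Report law in $\theta_1$ | Report law in $\theta_2$ |
|---|---|---|---|
| $(p,q)$ | $E_1$ | $Q_{E_1}^-$ | $Q_{E_2}^+$ |
| $(q,p)$ | $\bar E_1$ | $Q_{\bar E_2}^-$ | $Q_{\bar E_1}^+$ |

If (5) fails, add a normal agent with an informative model $E_0$ and a centrality $w$ such that
$$2I(p,q)<wI(E_0)<I(E_1)+I(E_2).$$
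By the right inequality and Lemma 2, the verdict is wrong in both states. By the left inequality, this contradicts (b). ∎

## Appendix D. Proof of Theorem 2

### D.1. Necessity

Let $I$ be enforceable. Steps 1–3 show that $I$ depends only on $b$. We join two models with equal coefficient by a path, and then follow that path using many small applications of (5).

**Step 1: $I(E)$ depends only on $Q_E^+$.** Suppose $Q_E^+=Q_{E'}^+$. Then $Q_E^-=Q_{E'}^-$, because $Q_E^-(x)=e^{-x}Q_E^+(x)$. Consider two equally central agents with profile $(Q_E^+,Q_E^-)$. We may apply Lemma 2 with the models in either order. If $I(E)\neq I(E')$, the two applications give opposite verdicts, which is impossible.

**Step 2: a path between models with equal coefficient.** Let $E=(p,q)$ and $E'=(p',q')$ have the same coefficient $b<1$. On the product of their alphabets, put
$$m(\zeta,\zeta')=\frac{\sqrt{p(\zeta)q(\zeta)p'(\zeta')q'(\zeta')}}{b},\qquad z_0=\log\frac{p(\zeta)}{q(\zeta)},\qquad z_1=\log\frac{p'(\zeta')}{q'(\zeta')}.$$
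The pairs $(me^{z_j/2},me^{-z_j/2})$, $j=0,1$, are models. By Step 1, their indices are $I(E)$ and $I(E')$.

For $s\in[0,1]$, let $z_s=(1-s)z_0+sz_1$. This function is nonconstant, since $z_0$ and $z_1$ are nonconstant functions of different coordinates. Writing $\xi,\xi'$ for letters of the product alphabet, consider
$$\Big(\sum me^{az_s/2}\Big)\Big(\sum me^{-az_s/2}\Big)=\sum_{\xi,\xi'}m(\xi)m(\xi')\cosh\frac{a\,(z_s(\xi)-z_s(\xi'))}2 .$$
This equals $b^2<1$ at $a=0$, has positive derivative for $a>0$, and tends to infinity. So it equals $1$ at a unique $a(s)>0$, which is smooth in $s$. There is then a unique constant $c(s)$, also smooth, for which $x_s=a(s)z_s+c(s)$ makes both
$$p_s=me^{x_s/2}\quad\text{and}\quad q_s=me^{-x_s/2}$$
PMFs. By uniqueness, $x_0=z_0$ and $x_1=z_1$.

Use the coordinates $y=(\log p,\log q)$ for pairs of positive vectors on the product alphabet, with the Euclidean norm. Let $y_s$ be the coordinates of $(p_s,q_s)$, and put $v_s=-\dot x_s$. Differentiation gives
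$$\dot y_s=\tfrac12(-v_s,v_s),\qquad\sum p_sv_s=\sum q_sv_s=0.\tag{6}$$

**Step 3: the endpoints have the same index.** For $y=(\log p,\log q)$ near $y_s$ and small $\eta$, we seek $h=\eta v_s+\alpha_1+\alpha_2x_s$ such that
$$\sum q(e^h-1)=0,\qquad\sum p(1-e^{-h})=0.$$
When $\eta=0$, the choice $\alpha=0$ is a solution for every $y$. At $y=y_s$, $\eta=0$, $\alpha=0$, the Jacobian in $\alpha$ has determinant $\sum(p_s-q_s)x_s>0$. At the same point, the derivative in $\eta$ vanishes by (6).

By the implicit function theorem and compactness of $[0,1]$, there are $\rho>0$ and a smooth solution $\alpha(s,y,\eta)$ for $|y-y_s|\le\rho$ and $|\eta|\le\rho$. It satisfies $\alpha(s,y,0)=0$ and $\partial_\eta\alpha(s,y_s,0)=0$. Hence, uniformly for $0<\eta\le\rho$,
$$h=\eta v_s+O(\eta|y-y_s|+\eta^2).\tag{7}$$

If $y$ is a model, then so are $y^+=y+(0,h)$ and $y^-=y-(h,0)$. Lemma 4 gives
$$\tfrac12\big[I(y^+)+I(y^-)\big]\le I(y).\tag{8}$$
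Write $y^\pm=y+\frac12(-h,h)\pm\frac12(h,h)$. By (6) and (7), the midpoint of $y^\pm$ differs from $y_{s+\eta}$ by $y-y_s+O(\eta|y-y_s|+\eta^2)$. Also $|h|=O(\eta)$. So there are positive constants $L,C$, independent of $s,y,\eta$, such that for $s+\eta\le1$,
$$\tfrac12\sum_\pm|y^\pm-y_{s+\eta}|^2\le(1+L\eta)|y-y_s|^2+C\eta^2.\tag{9}$$

Let $I_0=I(y_0)$. Take $K\ge1$ so large that $e^L(I_0+1)/K\le\rho^2$. Then take $\eta=1/n\le\rho$ so small that $CK\eta\le1/K$. Define
$$V(s,y)=I(y)+Ke^{-Ls}|y-y_s|^2.$$
Suppose a model $y$ has $V(s,y)\le I_0+1$. Since $I\ge0$, we have $|y-y_s|\le\rho$, so $y^\pm$ are defined. By (8), (9) and $e^{-L\eta}(1+L\eta)\le1$, at least one of them satisfies
$$V(s+\eta,y^\pm)\le V(s,y)+CK\eta^2.$$
Start at $y_0$, where $V(0,y_0)=I_0$, and take $n$ such steps. The total increase is at most $CK\eta\le1/K$, so every step is legitimate. We reach a model $y^{(K)}$ with $V(1,y^{(K)})\le I_0+1/K$.

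As $K\to\infty$, this bound forces $y^{(K)}\to y_1$, and lower semicontinuity gives $I(y_1)\le I_0$. Thus $I(E')\le I(E)$. Exchanging $E$ and $E'$ gives equality. Models with $b=1$ have index $0$, so $I=\varphi\circ d$ for some $\varphi$. Restricting $I$ to binary symmetric channels shows that $\varphi$ is defined and lower semicontinuous on all of $[0,\pi/2)$.

**Step 4: condition (C1).** The PMFs $P_a=(\cos^2a,\sin^2a)$, for $0<a<\pi/2$, satisfy $d(P_a,P_{a'})=|a-a'|$. Apply Lemma 3 to $P_a,P_{a+s},P_{a+s+s'}$ with $a$ small.

**Step 5: condition (C2).** Put $\Lambda(\beta)=\varphi(\arccos e^{-\beta})$ and fix $\beta_1,\beta_2>0$. For $\delta_1,\delta_2\in(0,1)$ and small $\gamma>0$, let
$$p_j=\big(1-\delta_j,\ \delta_j(1-\gamma),\ \delta_j\gamma\big),\qquad q_j=\big(1-\delta_j,\ \delta_j\gamma,\ \delta_j(1-\gamma)\big).$$
Lemma 4, applied to $(p_1,q_2)$ with $e^h=q_1/q_2=p_1/p_2$, gives
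$$2I(p_1,q_2)\ge I(p_1,q_1)+I(p_2,q_2).$$
The coefficients are
$$b(p_j,q_l)=\sqrt{(1-\delta_j)(1-\delta_l)}+2\sqrt{\delta_j\delta_l\gamma(1-\gamma)}.$$
Set $\delta_2=1-e^{-\beta_2}$. By the intermediate value theorem, as $\gamma\downarrow0$ we can choose $\delta_1\to1-e^{-\beta_1}$ so that $b(p_1,q_2)=e^{-(\beta_1+\beta_2)/2}$ exactly. Then $b(p_j,q_j)\to e^{-\beta_j}$, and lower semicontinuity of $\varphi$ yields
$$2\Lambda\Big(\frac{\beta_1+\beta_2}2\Big)\ge\Lambda(\beta_1)+\Lambda(\beta_2).$$
A midpoint-concave function that is bounded below on an open interval is concave. Since $\Lambda\ge0=\Lambda(0)$, concavity extends to $[0,\infty)$. ∎

### D.2. Sufficiency

Assume (C1) and (C2). A nonnegative concave function on $[0,\infty)$ is nondecreasing, so $\varphi$ is nondecreasing. By (C1), it is bounded by $2\varphi(\pi/4)$. Set $\varphi(\pi/2)=\sup\varphi$. For $r,s,s'\in[0,\pi/2]$,
$$r\le s+s'\quad\Longrightarrow\quad\varphi(r)\le\varphi(s)+\varphi(s').\tag{10}$$
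Indeed, for $r<\pi/2$, split $r$ into two parts bounded by $s$ and $s'$ and use (C1). For $r=\pi/2$, take the supremum. Hence $\Delta=\varphi\circ d$ is a metric on finitely supported laws.

Let $\mathcal H$ be the set of all laws $Q_E^\pm$, and define $f(Q_E^\pm)=\pm I(E)/2$. This is well defined, because $F(Q_E^\pm)=\pm d(E)/2$ determines that value. We check that $f$ is $1$-Lipschitz for $\Delta$.

*Equal signs.* Let $Q=Q_E^\pm$ and $Q'=Q_{E'}^\pm$ have the same sign. Lemma 1 gives $|d(E)-d(E')|\le2d(Q,Q')$. Two applications of (10) give $|I(E)-I(E')|\le2\Delta(Q,Q')$.

*Opposite signs.* Let $Q=Q_E^+$ and $Q'=Q_{E'}^-$. By Cauchy–Schwarz,
$$b(Q,Q')^2\le\mathbb E_Qe^{-x/2}\cdot\mathbb E_{Q'}e^{x/2}=b(E)\,b(E').$$
So $-\log b(Q,Q')$ is at least the average of $-\log b(E)$ and $-\log b(E')$. Monotonicity and (C2) give $\Delta(Q,Q')\ge\frac12[I(E)+I(E')]$.

McShane's formula [13],
$$\tilde f(Q)=\inf_{R\in\mathcal H}\big[f(R)+\Delta(Q,R)\big],$$
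extends $f$ to a $1$-Lipschitz function on all finitely supported laws. Let the verdict be $\theta_1$, $\theta_2$ or none according as $\sum_ku_k\tilde f(Q_k)$ is positive, negative or zero.

Let $\Phi_j$ be this sum in state $\theta_j$, and let $I_n,I_m$ be the centrality-weighted index totals of the normal and malicious agents. As in Appendix B, every attack satisfies $\Phi_1-\Phi_2\ge I_n-I_m$, and the swap gives $\Phi_1=-\Phi_2=(I_n-I_m)/2$. Thus (a) and (b) hold with $\kappa=1$. ∎
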